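\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE\bf Sharp Limits of Projection-Based Collision Tests\\ for Ellipsoidal Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decentralized controller of Verginis and Dimarogonas for mobile manipulators rests on the following test: two ellipsoidal links are separated if their projections on one of the three coordinate planes are disjoint. We measure such a test by its \emph{loss}, the largest factor by which two links that it rejects can be inflated before they touch. For arbitrarily oriented links of aspect ratio at most $\kappa$, we compute the loss of every finite family of planes fixed in the workspace. The coordinate planes lose $\sqrt{1+\kappa^2/2}$, and the best $m\ge2$ planes lose exactly $\sqrt{1+\kappa^2\tan^2(\pi/2m)}$. The dependence on $\kappa$ disappears when suitable planes move with the links. Projecting along the two longest axes of each link has loss $\sqrt2$ over all pairs of ellipsoids, which is optimal among rules that attach two planes to a link according to its shape. With $m$ such planes per link the best loss is $1+\Theta(m^{-2})$. In contrast, attaching planes through a common line, the optimal arrangement in the fixed case, never gives a loss below $2/\sqrt3$. Each test yields a closed-form, twice continuously differentiable obstacle function that vanishes at every collision.
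\end{abstract}

\section{INTRODUCTION}

Feedback controllers for teams of robots often encode collision avoidance in a smooth obstacle function, which they keep positive along the motion. Every collision-free configuration at which this function vanishes is then unavailable to the robots. For spherical robots nothing has to be given up. The links of a manipulator are better described by ellipsoids, and for them a simple obstacle function may discard a large part of the free space.

Verginis and Dimarogonas \cite{source} build their obstacle function from projections. They project two links on the three coordinate planes and apply an algebraic criterion for planar ellipses \cite{choi} to each pair of shadows; see also their later work on closed-form barriers \cite{lcss}. The attraction is that only cubic polynomials and explicit formulas are involved. Exact tests in three dimensions are also known. They use the roots of a quartic \cite{wang,caravantes} or an auxiliary optimization \cite{perram,ong}, and optimization-based tests have been used in barrier functions \cite{dai}. To our knowledge, it has not been determined how much clearance the projection approach gives up, or how far a better choice of planes can reduce this amount.

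The closest quantitative results concern polytopes. The separating axis theorem for boxes \cite{obb}, applied to the bounding boxes of two ellipsoids, shows that projections along their six principal axes lose a factor of at most $\sqrt3$. Dudley's theorem \cite{dudley} shows that $O(1/\varepsilon)$ planes, chosen anew for each pair of shapes and orientations, lose at most $1+\varepsilon$.

In this paper we solve the problem completely for planes fixed in the workspace. For aspect ratios up to $\kappa$, a loss of $1+\varepsilon$ requires asymptotically $\pi\kappa/\sqrt{8\varepsilon}$ such planes, and the three planes of \cite{source} are not the best three. We then attach the planes to the links, so that each link determines its own planes without reference to any other. For all shapes and orientations at once, four planes per pair achieve $\sqrt2$, six achieve $\sqrt{3/2}$, and $O(1/\sqrt\varepsilon)$ achieve $1+\varepsilon$. This improves both bounds above. The constant $\sqrt2$ is optimal when each link receives two planes according to its shape. The order $1/\sqrt\varepsilon$ is optimal for any choice of planes that does not depend on the relative position of the links. Our results concern the collision test and its obstacle function; we make no claim about convergence of the closed loop.

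Section \ref{sec:prel} fixes notation and quotes two known results, and Section \ref{sec:pf} defines the loss. Section \ref{sec:main} contains the theorems and their proofs. Section \ref{sec:ex} gives examples, including a robot that the coordinate test forbids to turn, and Section \ref{sec:concl} lists what remains open.

\section{PRELIMINARIES}\label{sec:prel}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B$ for the closed unit ball of $\R^3$, and $e_1,e_2,e_3$ for the standard basis. The plane through the origin orthogonal to $u\ne0$ is $u^\perp$. The \emph{shadow} of a set along $u$ is its orthogonal projection on $u^\perp$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. We abbreviate $\pi/(2m)$ to $\pi/2m$ and put $\sec(\pi/2)=\tan(\pi/2)=\infty$.

The \emph{covering angle} $\theta(U)\in(0,\pi/2]$ of a finite nonempty family $U$ of nonzero vectors is defined by
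\begin{equation}\label{eq:theta}
\sin\theta(U)=\max_{\|n\|=1}\ \min_{u\in U}\frac{|u^\top n|}{\|u\|}.
\end{equation}
It is the largest angular distance from a unit vector to the union of the planes $u^\perp$.

\subsection{Zones and Planar Ellipses}
The first result is the equal-width case of Fejes T\'oth's zone conjecture, proved by Jiang and Polyanskii.

\begin{proposition}[{\cite[Theorem 1]{zone}}]\label{prop:zone}
Every family $U$ of $m$ nonzero vectors has $\theta(U)\ge\pi/2m$. Equality holds if and only if the $m$ lines that they span are coplanar and consecutive lines make the angle $\pi/m$.
\end{proposition}

For $o\in\R^2$ and a positive definite $S\in\R^{2\times2}$, the \emph{matrix} of the filled ellipse $\{y:(y-o)^\top S^{-1}(y-o)\le1\}$ is
\begin{equation}\label{eq:E}
E=\begin{bmatrix}S^{-1}&-S^{-1}o\\-o^\top S^{-1}&o^\top S^{-1}o-1\end{bmatrix}.
\end{equation}
Its determinant is $-1/\det S<0$.

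\begin{proposition}[\cite{choi}]\label{prop:planar}
Two filled ellipses with matrices $E_1,E_2$ are disjoint if and only if $\det(\lambda E_1-E_2)$ has two distinct negative roots.
\end{proposition}

\section{PROBLEM FORMULATION}\label{sec:pf}

A \emph{link} is an ellipsoid $p+M\mathcal B$ with center $p\in\R^3$ and
\[
M=R\diag(a,b,c),\quad R\in SO(3),\quad a\ge b\ge c>0.
\]
Its \emph{shape} is $(a,b,c)$, its \emph{orientation} is $R$, and its \emph{aspect ratio} is $a/c$. The columns of $M$ are its semi-axes.

A \emph{pair} consists of two links $p_s+M_s\mathcal B$, $s\in\{1,2\}$, with $x=p_2-p_1\neq0$. They may belong to one agent or to two. Define
\begin{equation}\label{eq:g}
h(n)=\sum_s\|M_s^\top n\|,\qquad g=\max_{n\ne0}\frac{x^\top n}{h(n)}.
\end{equation}
The function $h$ is the support function of $M_1\mathcal B+M_2\mathcal B$. Hence the inflated links $p_s+tM_s\mathcal B$ intersect exactly when $x^\top n\le t\,h(n)$ for all $n$, that is, when $t\ge g$. We call $g$ the \emph{growth factor} of the pair; it is the measure of separation used in \cite{perram,ong}. The links are disjoint if and only if $g>1$.

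Projection on $u^\perp$ restricts support functions to $u^\perp$. The growth factor of the two shadows along $u$ is therefore
\begin{equation}\label{eq:gu}
g_u=\max_{n\in u^\perp\setminus\{0\}}\frac{x^\top n}{h(n)}\in[0,g].
\end{equation}
Both $g$ and $g_u$ are unchanged when an invertible linear map $T$ is applied to the links and to $u$, as the substitution $n\mapsto T^{-\top}n$ shows.

\begin{definition}
Let $U$ be a finite family of directions and put $g_U=\max_{u\in U}g_u$. The \emph{test planes} are the planes $u^\perp$, $u\in U$. The test \emph{accepts} a pair if $g_U>1$, that is, if the shadows on some test plane are disjoint, and \emph{rejects} it otherwise. Its \emph{loss} on a class of pairs is the supremum of $g/g_U\in[1,\infty]$ over the class.
\end{definition}

An accepted pair is collision-free. All the classes below allow $x$ to be rescaled, and $g$ and $g_U$ are homogeneous in $x$. The loss is thus also the supremum of the growth factors of the rejected pairs.

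For a family $U$ fixed in the workspace, we denote by $\rho(U,\kappa)$ the loss on all pairs whose links have aspect ratio at most $\kappa$. The choice of \cite{source} is $U=\{e_1,e_2,e_3\}$. The alternative that we study is the following.

\begin{definition}
A \emph{rule of size $m$} assigns to every shape $m$ unit vectors $\omega_1,\dots,\omega_m$, with repetitions allowed. A link $p+M\mathcal B$ of that shape carries the directions $M\omega_1,\dots,M\omega_m$. A pair is tested with the $2m$ directions carried by its links. The loss of the rule is its loss on \emph{all} pairs, with no bound on the aspect ratios. The infimum of this loss over the rules of size $m$ is denoted by $\Lambda_m$.
\end{definition}

The directions $M\omega_j$ rotate rigidly with the link, and any directions fixed in the frame of the link can be written in this form.

\begin{problem}\label{prob}
Determine $\rho(U,\kappa)$ and the families of $m$ directions that minimize it. Determine for which $m$ the loss $\Lambda_m$ is finite, and how fast it decreases with $m$.
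\end{problem}

\section{MAIN RESULTS}\label{sec:main}

\subsection{Planes Fixed in the Workspace}

We first replace $M_1\mathcal B+M_2\mathcal B$ by an ellipsoid that contains it and touches it at the relevant point. Such outer ellipsoids are a standard tool of ellipsoidal calculus \cite{kv}.

\begin{lemma}\label{lem:outer}
Let $n_0$ attain the maximum in \eqref{eq:g}, scaled so that $h(n_0)=1$. Put $w_s=\|M_s^\top n_0\|$ and
\[
Q=\sum_s\frac{M_sM_s^\top}{w_s},\qquad
\sigma_u=\frac{(u^\top n_0)^2}{u^\top Q^{-1}u}.
\]
Then $n_0^\top Qn_0=1$. Moreover, every $u\ne0$ satisfies $\sigma_u\le1$ and $g_u\ge g\sqrt{1-\sigma_u}$.
\end{lemma}

\begin{proof}
We have $n_0^\top Qn_0=\sum_sw_s=1$. The Cauchy--Schwarz inequality then gives $\sigma_u\le1$, and also
\[
h(n)^2\le\Big(\sum_sw_s\Big)\sum_s\frac{\|M_s^\top n\|^2}{w_s}=n^\top Qn .
\]
The function $g\,h(n)-x^\top n$ is nonnegative and vanishes at $n_0$. Its gradient vanishes there too, so $x=g\nabla h(n_0)=gQn_0$.

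If $\sigma_u=1$, nothing remains to be proved. Otherwise take
\[
n=n_0-\frac{u^\top n_0}{u^\top Q^{-1}u}\,Q^{-1}u .
\]
Then $u^\top n=0$ and $n_0^\top Qn=n^\top Qn=1-\sigma_u>0$. Hence $x^\top n=g(1-\sigma_u)$ and $h(n)\le\sqrt{1-\sigma_u}$, and the claim follows from \eqref{eq:gu}.
\end{proof}

\begin{theorem}\label{thm:fixed}
Let $\kappa\ge1$, and let $U$ be a family of $m$ directions fixed in the workspace.

(i) The loss is
\begin{equation}\label{eq:rho}
\rho(U,\kappa)=\sqrt{1+\kappa^2\tan^2\theta(U)} .
\end{equation}
For the coordinate planes it equals $\sqrt{1+\kappa^2/2}$.

(ii) For every shape of aspect ratio $\kappa$, two links of that shape can be placed so that $g/g_U\ge\frac12(1+\rho(U,\kappa))$.

(iii) We have $\rho(U,\kappa)\ge\sqrt{1+\kappa^2\tan^2(\pi/2m)}$. Equality holds if and only if the $m$ test planes contain a common line and are equally spaced around it.
\end{theorem}

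\begin{proof}
Normalize the vectors of $U$ and write $\theta=\theta(U)$. If $\theta=\pi/2$, they are all parallel. Taking $x$ parallel to them gives $g_U=0$, which proves (i) and (ii) in this case. Assume now that $\theta<\pi/2$.

\emph{Upper bound.} Apply Lemma \ref{lem:outer} to a pair with aspect ratios at most $\kappa$. Each link satisfies $c_s^2I\preceq M_sM_s^\top\preceq\kappa^2c_s^2I$. Summing with weights $1/w_s$ and inverting, we find $\mu>0$ with
\[
\mu I\preceq Q^{-1}\preceq\kappa^2\mu I .
\]
Let $\sigma=\min_{u\in U}\sigma_u$ and $F=n_0n_0^\top-\sigma Q^{-1}$. Then $u^\top Fu\ge0$ for every $u\in U$.

Since $\sigma_v\le1$ for all $v\neq0$, we have $n_0n_0^\top\preceq Q^{-1}$. The largest eigenvalue of $F$ is therefore at most $(1-\sigma)\kappa^2\mu$. On the plane $n_0^\perp$ we have $v^\top Fv\le-\sigma\mu\|v\|^2$. By the Courant--Fischer theorem, the other two eigenvalues are at most $-\sigma\mu$.

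Let $e$ be a unit eigenvector for the largest eigenvalue. By \eqref{eq:theta}, some $u\in U$ has $(u^\top e)^2\le\sin^2\theta$. For this $u$,
\[
0\le u^\top Fu\le\mu\big[(1-\sigma)\kappa^2\sin^2\theta-\sigma\cos^2\theta\big].
\]
It follows that $\sigma<1$ and $1/(1-\sigma)\le1+\kappa^2\tan^2\theta$. By Lemma \ref{lem:outer}, $g/g_U$ is at most the right side of \eqref{eq:rho}.

\emph{Lower bound.} Choose orthonormal coordinates in which $e_3$ attains the maximum in \eqref{eq:theta}. For any shape $(a,b,c)$, place two links of that shape so that
\begin{align*}
M_1M_1^\top&=\diag(a^2,b^2,c^2),\\
M_2M_2^\top&=\diag(b^2,a^2,c^2),
\end{align*}
and $x=2ce_3$. Since $h(n)\ge2c|n_3|$, with equality at $e_3$, we have $g=1$.

Let $n\in u^\perp$ with $u\in U$ and $x^\top n>0$, scaled so that $n_3=1$. The vectors $u$ and $n/\|n\|$ are orthonormal and $|u_3|\ge\sin\theta$, so $1/\|n\|\le\cos\theta$. Equivalently, $r^2:=n_1^2+n_2^2\ge\tan^2\theta$. For fixed $r$, the value
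\[
h(n)=\sqrt{c^2+a^2n_1^2+b^2n_2^2}+\sqrt{c^2+b^2n_1^2+a^2n_2^2}
\]
is a concave function of $n_1^2\in[0,r^2]$. At both endpoints it equals $\sqrt{c^2+a^2r^2}+\sqrt{c^2+b^2r^2}$. Since $x^\top n=2c$, we obtain
\begin{equation}\label{eq:cross}
\frac g{g_U}\ge\frac{\sqrt{c^2+a^2\tan^2\theta}+\sqrt{c^2+b^2\tan^2\theta}}{2c}.
\end{equation}
Taking $a=b=\kappa c$ completes the proof of \eqref{eq:rho}. Taking $a=\kappa c$ with $b$ arbitrary proves (ii).

For the coordinate planes, $\sin\theta=1/\sqrt3$ and $\tan^2\theta=1/2$. Finally, (iii) follows from \eqref{eq:rho} and Proposition \ref{prop:zone}.
\end{proof}

\begin{remark}
By (iii), the least number of fixed planes with loss at most a given $L>1$ is
\begin{equation}\label{eq:count}
\left\lceil\frac{\pi}{2\arctan\big(\sqrt{L^2-1}/\kappa\big)}\right\rceil .
\end{equation}
For $L=1+\varepsilon$ and $\varepsilon\to0$, this is asymptotic to $\pi\kappa/\sqrt{8\varepsilon}$. By (ii), the loss of a fixed family grows linearly in $\kappa$ for rods as well as for plates.
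\end{remark}

\subsection{Planes Attached to the Links}

If two links have the same shape and orientation, one linear map turns both into balls, and it is natural that adapted planes remove the dependence on $\kappa$. In general no such map exists. The next theorem shows that it is still enough for each link to choose its planes on its own.

\begin{theorem}\label{thm:upper}
(i) The rule $\{e_1,e_2\}$, which projects along the two longest axes of each link, has loss exactly $\sqrt2$.

(ii) The rule $\{e_1,e_2,e_3\}$, which projects along all three axes of each link, has loss exactly $\sqrt{3/2}$.

(iii) Let $k\ge4$. In each of the three coordinate planes, take $k$ unit vectors that span equally spaced lines. The rule that assigns these $3k$ vectors to every shape has loss at most
\begin{equation}\label{eq:grid}
\sqrt{\frac{2}{1+\sqrt{\cos(2\pi/k)}}}=1+\frac{\pi^2}{4k^2}+O(k^{-4}).
\end{equation}
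\end{theorem}

\begin{proof}
\emph{Parts (i) and (ii).} Let $r\in\{2,3\}$ be the number of axes used per link. With the notation of Lemma \ref{lem:outer}, put $v_{sj}=M_se_j/\sqrt{w_s}$ for $j\in\{1,2,3\}$. Then $Q=\sum_{s,j}v_{sj}v_{sj}^\top$, and consequently
\[
\sum_{s,j}(v_{sj}^\top n_0)^2=1,\qquad\sum_{s,j}v_{sj}^\top Q^{-1}v_{sj}=3 .
\]
The third axis of each link is its shortest, so $M_sM_s^\top/w_s\succeq\|v_{s3}\|^2I$. Hence $Q\succeq(\sum_s\|v_{s3}\|^2)I$, which implies
\[
\sum_sv_{s3}^\top Q^{-1}v_{s3}\le1 .
\]
For both values of $r$ we thus have $\sum_s\sum_{j\le r}v_{sj}^\top Q^{-1}v_{sj}\ge r$. The quantity $\sigma_u$ does not depend on the length of $u$, so
\[
\min_{u\in U}\sigma_u\le
\frac{\sum_s\sum_{j\le r}(v_{sj}^\top n_0)^2}{\sum_s\sum_{j\le r}v_{sj}^\top Q^{-1}v_{sj}}\le\frac1r .
\]
Lemma \ref{lem:outer} gives $g/g_U\le\sqrt{r/(r-1)}$. Equality holds for $M_1=M_2=I$ and $x=e_1+\dots+e_r$, where $g=\sqrt r/2$ and $g_U=\sqrt{r-1}/2$.

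\emph{Part (iii).} A \emph{cell} of a finite family of planes through the origin is the closure of a connected component of their complement. Let $\Omega$ be the family of the $3k$ vectors, and let $z,z'$ be unit vectors in one cell of the planes $\omega^\perp$, $\omega\in\Omega$.

Write $P_i$ for the projection on $e_i^\perp$. The vectors $P_iz$ and $P_iz'$ lie in a common sector of angle $\pi/k$. Therefore $(P_iz)^\top P_iz'\ge0$ and
\[
|(z\times z')_i|\le\|P_iz\|\sin(\pi/k).
\]
Since $\sum_iP_i=2I$, we obtain $z^\top z'\ge0$ and $\|z\times z'\|^2\le2\sin^2(\pi/k)$. The angle between $z$ and $z'$ is thus at most $D\le\pi/2$, where $\cos D=\sqrt{\cos(2\pi/k)}$. For vectors $z,z'$ of any length in one cell, it follows that
\begin{align}
\|z+z'\|^2&\ge(\|z\|+\|z'\|)^2-4\|z\|\|z'\|\sin^2(D/2)\notag\\
&\ge(\|z\|+\|z'\|)^2\cos^2(D/2).\label{eq:reverse}
\end{align}

Now take any pair, and let $n_0$ attain the maximum in \eqref{eq:g}. If $n_0$ lies on a test plane, then $g_U=g$. Otherwise $n_0$ is interior to a cell $C$ of the test planes of both links together. Since $(M_s\omega)^\top n=\omega^\top M_s^\top n$, each of the cones $M_s^\top C$ lies in a cell of the planes $\omega^\perp$. In particular, the convex cone $C$ contains no line.

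Intersect $C$ with any two-dimensional subspace that contains $n_0$. The result is a sector of angle less than $\pi$ whose two edges lie on test planes. So $n_0=n_++n_-$, with $n_+$ and $n_-$ on test planes. Applying \eqref{eq:reverse} to $M_s^\top n_+$ and $M_s^\top n_-$ for each $s$, we get
\begin{align*}
g\,h(n_0)=x^\top n_++x^\top n_-&\le g_U\big(h(n_+)+h(n_-)\big)\\
&\le g_U\,h(n_0)\sec(D/2).
\end{align*}
Since $\sec^2(D/2)=2/(1+\cos D)$, this proves \eqref{eq:grid}.
\end{proof}

\begin{remark}
A ball can be given the same axes as the link against which it is tested. For the spherical regions of \cite{source}, the two or three planes of the link alone therefore achieve the bounds in (i) and (ii). Note also that the proofs of the upper bounds in Theorems \ref{thm:fixed} and \ref{thm:upper} allow $s$ to range over any finite set. They thus cover links enlarged by Minkowski sums with uncertainty ellipsoids, provided that every summand obeys the aspect ratio bound or carries its own directions, respectively.
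\end{remark}

We turn to lower bounds. In view of Theorem \ref{thm:fixed}(iii), one might expect the best rule to give each link a fan of planes through one line. Part (ii) below shows that the loss of such rules stays away from $1$, however many planes they use.

\begin{theorem}\label{thm:lower}
(i) Let two links have the same shape and orientation. For every family $U$ of $m$ directions, there is a relative position with $g/g_U\ge\sec(\pi/2m)$. In particular, $\Lambda_m\ge\sec(\pi/2m)$.

(ii) A rule of any size that assigns coplanar vectors to every shape has loss at least $2/\sqrt3$.

(iii) For $m\ge4$, we have $\Lambda_m>\sec(\pi/2m)$.
\end{theorem}

\begin{proof}
\emph{Part (i).} Let $M_1=M_2=M$. The map $M^{-1}$ turns both links into unit balls. By \eqref{eq:cross} with $a=b=c$, or by the degenerate case treated before it, some relative position has
\begin{equation}\label{eq:translates}
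g/g_U\ge\sec\theta(M^{-1}U).
\end{equation}
Proposition \ref{prop:zone} gives the first claim. Under a rule of size $m$ the two links carry the same $m$ directions, which gives the second.

\emph{Part (ii).} We use two thin rods that cross at a right angle, each rolled about its own axis into an unfavorable position.

\emph{Step 1: the limiting geometry.} Define
\[
h_0(y)=\sqrt{y_1^2+y_3^2}+\sqrt{y_2^2+y_3^2}
\]
and $\xi=\frac13(2\sqrt2,2\sqrt2,4)^\top$. We claim that $\xi^\top y\le h_0(y)$ unless all coordinates of $y$ are positive. If $y_1\le0$, then
\[
\xi^\top y\le y_3+\tfrac13\big(2\sqrt2\,y_2+y_3\big)\le|y_3|+\sqrt{y_2^2+y_3^2},
\]
which is at most $h_0(y)$. The case $y_2\le0$ is symmetric. If $y_3\le0$, then $\xi^\top y\le|y_1|+|y_2|\le h_0(y)$.

Fix $\varepsilon>0$. By the claim, the compact set
\[
Y=\{y:\|y\|=1,\ \xi^\top y\ge(1+\varepsilon)h_0(y)\}
\]
lies in the open positive octant. Hence
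\[
Z=\{(y_s,y_3):y\in Y,\ s\in\{1,2\}\}
\]
is a compact subset of the open positive quadrant.

\emph{Step 2: the roll angle.} Let $\omega_1^\kappa,\dots,\omega_m^\kappa$ be the vectors assigned to the shape $(\kappa,1,1)$. Along some sequence $\kappa\to\infty$ they converge to unit vectors $\omega_1,\dots,\omega_m$. These are again coplanar, so they are orthogonal to a unit vector $\zeta$, which we choose with $\zeta_1\le0$.

Let $S_\eta$ be the rotation about $e_1$ with $S_\eta e_3=(0,\sin\eta,\cos\eta)^\top$. Write $\zeta=S_{\eta_0}(\zeta_1,0,\zeta')^\top$ with $\zeta'\ge0$, and consider the linear forms
\[
\ell_{j,\eta}(t_1,t_2)=\omega_j^\top S_\eta(t_1,0,t_2)^\top .
\]
If $S_{\eta_0}^\top\omega_j=\pm e_2$, then $\ell_{j,\eta}=\pm t_2\sin(\eta-\eta_0)$. Otherwise, the relation $\omega_j^\top\zeta=0$ shows that $\ell_{j,\eta_0}$ is a nonzero multiple of $\zeta't_1-\zeta_1t_2$, which is positive on $Z$. In both cases $\ell_{j,\eta}$ has no zero on $Z$ when $\eta\ne\eta_0$ is close enough to $\eta_0$. Fix such an $\eta$ that works for all $j$.

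\emph{Step 3: the pair.} Let $J$ be the rotation $Jn=(n_2,-n_1,n_3)^\top$. Take two links of shape $(\kappa,1,1)$ with orientations $R_1=S_\eta^\top$ and $R_2=J^\top S_\eta^\top$, and let $x=(\kappa\xi_1,\kappa\xi_2,\xi_3)^\top$. In the variable $y=(\kappa n_1,\kappa n_2,n_3)^\top$ we have $x^\top n=\xi^\top y$. Since $S_\eta$ commutes with $\diag(\kappa,1,1)$, we also have
\begin{align*}
M_1^\top n&=S_\eta(y_1,\ y_2/\kappa,\ y_3)^\top,\\
M_2^\top n&=S_\eta(y_2,\ -y_1/\kappa,\ y_3)^\top .
\end{align*}
In particular, $h(n)\ge h_0(y)$.

The test planes have the equations $(\omega_j^\kappa)^\top M_s^\top n=0$. Along our sequence, the left sides converge to $\ell_{j,\eta}(y_s,y_3)$, uniformly for $y\in Y$. By Step 2, for large $\kappa$ none of them vanishes on $Y$. Every $n$ on a test plane then satisfies $x^\top n\le(1+\varepsilon)h(n)$, so $g_U\le1+\varepsilon$.

On the other hand, the choice $y=(\sqrt2,\sqrt2,1)^\top$ gives
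\[
g\ge\frac{4}{2\sqrt{3+2/\kappa^2}} .
\]
Letting $\kappa\to\infty$ and then $\varepsilon\to0$ proves (ii).

\emph{Part (iii).} The rules of size $m$ form a product of spheres, which is compact in the product topology. For a given pair, $g_U$ depends continuously on the rule. The loss is therefore lower semicontinuous, and some rule attains $\Lambda_m$.

Suppose that $\Lambda_m=\sec(\pi/2m)$. By \eqref{eq:translates}, the vectors that this rule assigns to any shape have covering angle at most $\pi/2m$. By the equality case of Proposition \ref{prop:zone}, they are coplanar. Part (ii) then gives $\sec(\pi/2m)\ge2/\sqrt3=\sec(\pi/6)$, which is false for $m\ge4$.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower}, with $k=\lfloor m/3\rfloor$ in \eqref{eq:grid}, answer the second half of Problem \ref{prob}.

\begin{corollary}\label{cor}
We have $\Lambda_1=\infty$, $\Lambda_2=\sqrt2$, and $2/\sqrt3\le\Lambda_3\le\sqrt{3/2}$. The sequence $\Lambda_m$ is nonincreasing, and as $m\to\infty$,
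\[
\frac{\pi^2}{8m^2}\le\Lambda_m-1\le\frac{9\pi^2+o(1)}{4m^2}.
\]
\end{corollary}

\begin{remark}
The family $U$ in Theorem \ref{thm:lower}(i) is arbitrary. The order $m^{-2}$ therefore cannot be improved even if the planes are chosen jointly, with knowledge of both shapes and both orientations, as long as they do not depend on the relative position.
\end{remark}

\subsection{Obstacle Functions}

We now convert the tests into obstacle functions. Let the centers and orientations of two links of given shapes be twice continuously differentiable functions of the generalized coordinates $q$. Let $U$ be a fixed family, or the family given by a rule.

For each $u\in U$, let the columns of $W_u\in\R^{3\times2}$ be an orthonormal basis of $u^\perp$, fixed in the same frame as $u$. In this basis, the shadow of link $s$ has the matrix $E_{s,u}$ given by \eqref{eq:E} with $o=W_u^\top p_s$ and $S=W_u^\top M_sM_s^\top W_u$. Write
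\[
\frac{\det(\lambda E_{1,u}-E_{2,u})}{\det E_{1,u}}=\lambda^3+A_u\lambda^2+B_u\lambda+C_u ,
\]
and let $\Delta_u$ be the discriminant of this cubic. With $\delta(t)=\max\{t,0\}^3$, define
\begin{equation}\label{eq:beta}
\beta(q)=\sum_{u\in U}\delta(\Delta_u)\big[\delta(A_u)+\delta(-B_u)\big].
\end{equation}
The sum of truncated discriminants is taken from \cite{source}. The bracket adds a sign condition on the coefficients, of the kind used in \cite{caravantes}.

\begin{proposition}\label{prop:beta}
The function $\beta$ is twice continuously differentiable, and it is positive exactly when the shadows on some test plane are disjoint. Hence it vanishes at every collision. For the rule $\{e_1,e_2\}$ it is positive whenever $g>\sqrt2$, and for the rule $\{e_1,e_2,e_3\}$ whenever $g>\sqrt{3/2}$.
\end{proposition}

\begin{proof}
The function $\delta$ and the coefficients of the cubics are twice continuously differentiable, and so is $\beta$. The product of the roots of each cubic is $\det E_{2,u}/\det E_{1,u}>0$.

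Suppose that the term of $u$ is positive. Then $\Delta_u>0$, so the roots are real and distinct. They are not all positive, because $A_u>0$ or $B_u<0$. Since their product is positive, exactly two are negative. By Proposition \ref{prop:planar}, the shadows are disjoint.

Conversely, disjoint shadows give roots $-t_1,-t_2,t_3$ with all $t_i>0$ and $t_1\ne t_2$, so $\Delta_u>0$. If $A_u=t_1+t_2-t_3\le0$, then
\[
B_u=t_1t_2-t_3(t_1+t_2)\le t_1t_2-(t_1+t_2)^2<0 .
\]
So the term of $u$ is positive. The last statement follows from Theorem \ref{thm:upper}.
\end{proof}

\begin{remark}\label{rem:disc}
The bracket in \eqref{eq:beta}, which is absent from \cite{source}, cannot be dropped. For discs of radii $1$ and $r$ with centers at distance $d$, the cubic is $(\lambda-1)(\lambda^2-(1+r^2-d^2)\lambda+r^2)$, up to a positive scaling of the roots. The discriminant of this polynomial is
\[
d^4\big(d^2-(r+1)^2\big)\big(d^2-(r-1)^2\big).
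\]
It is positive for nested discs with $0<d<r-1$. Balls of radii $1$ and $3$ with $x=(1,0,t)^\top$ can therefore pass through each other while $\delta(\Delta_{e_3})$ stays positive.

For $r=1$ the discriminant is positive exactly when $d>2$. Its sign is invariant under affine maps of the plane. For links of the same shape and orientation, the sum used in \cite{source} is thus positive exactly when the coordinate test accepts.
\end{remark}

\section{EXAMPLES}\label{sec:ex}

The numbers in this section are evaluations of the formulas above; no simulation is involved.

We first show that the rejected configurations can block a motion. Consider a mobile base that translates and turns on a horizontal floor. It rigidly carries two parallel links of shape $(\kappa c,\kappa c,c)$. At heading $\psi$, their common short axis is
\[
e(\psi)=\tfrac1{\sqrt3}\big(\sqrt2\cos\psi,\ \sqrt2\sin\psi,\ 1\big)^\top .
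\]
Their centers differ by $x=2cg\,e(\psi)$, where $1<g\le\sqrt{1+\kappa^2/2}$. The growth factor equals $g$ at every heading, so the links never collide.

If $\psi$ is a multiple of $\pi/2$, then $e(\psi)$ lies in a coordinate plane, so $g_U=g$ and the coordinate test accepts. If $\psi$ is an odd multiple of $\pi/4$, then $e(\psi)$ attains the maximum in \eqref{eq:theta}. In that case \eqref{eq:cross} gives $g_U\le1$, and the test rejects.

The obstacle function of \cite{source} contains a factor for each pair of links of the same agent. By Remark \ref{rem:disc}, no controller that keeps this factor positive can turn the robot by a right angle, in either direction. This happens, for instance, for two plates of diameter $50$\,cm and thickness $5$\,cm with a gap of $30$\,cm, where $\kappa=10$ and $g=7<\sqrt{51}$. The function \eqref{eq:beta} for the rule $\{e_1,e_2\}$ is positive at every heading.

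Table \ref{tab} lists the losses of fixed planes for several aspect ratios. Its last row, computed from \eqref{eq:count}, is the number of fixed planes needed to match the guarantee $\sqrt2$ that four attached planes give for every $\kappa$.

\begin{table}[ht]
\centering
\caption{Planes fixed in the workspace.}\label{tab}
\begin{tabular}{lrrrr}
\hline
Aspect ratio bound $\kappa$ & 2 & 5 & 10 & 20\\
\hline
Loss of the coordinate planes & 1.73 & 3.67 & 7.14 & 14.18\\
Loss of the best three planes & 1.53 & 3.06 & 5.86 & 11.59\\
Planes needed for loss $\le\sqrt2$ & 4 & 8 & 16 & 32\\
\hline
\end{tabular}
\end{table}

\section{CONCLUSIONS AND FUTURE WORK}\label{sec:concl}

We computed the loss of every projection test with finitely many planes fixed in the workspace, and identified the optimal families. Every such test has a loss that grows at least linearly with the aspect ratio of the links. Among rules that attach planes to a link according to its shape, two planes per link are necessary and sufficient for a bounded loss, their optimal loss is $\sqrt2$, and the optimal loss of $m$ planes per link is $1+\Theta(m^{-2})$. We have not determined $\Lambda_m$ exactly for $m\ge3$, nor the leading constant in Corollary \ref{cor}. In particular, it is open whether $\Lambda_3=2/\sqrt3$; this is the only size for which we do not know whether the lower bound $\sec(\pi/2m)$ is attained.

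\begin{thebibliography}{99}

\bibitem{source}
C.~K. Verginis and D.~V. Dimarogonas, ``Robust decentralized abstractions for multiple mobile manipulators,'' arXiv:1703.08692, 2017.

\bibitem{choi}
Y.-K. Choi, W.~Wang, Y.~Liu, and M.-S. Kim, ``Continuous collision detection for two moving elliptic disks,'' \emph{IEEE Trans. Robotics}, vol.~22, no.~2, 2006.

\bibitem{lcss}
C.~K. Verginis and D.~V. Dimarogonas, ``Closed-form barrier functions for multi-agent ellipsoidal systems with uncertain Lagrangian dynamics,'' \emph{IEEE Control Systems Letters}, vol.~3, no.~3, 2019.

\bibitem{wang}
W.~Wang, J.~Wang, and M.-S. Kim, ``An algebraic condition for the separation of two ellipsoids,'' \emph{Computer Aided Geometric Design}, vol.~18, pp.~531--539, 2001.

\bibitem{caravantes}
J.~Caravantes, G.~M. Diaz-Toca, M.~Fioravanti, and L.~Gonzalez-Vega, ``Solving the interference problem for ellipses and ellipsoids: New formulae,'' \emph{J. Computational and Applied Mathematics}, vol.~407, 2022.

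\bibitem{perram}
J.~W. Perram and M.~S. Wertheim, ``Statistical mechanics of hard ellipsoids. I. Overlap algorithm and the contact function,'' \emph{J. Computational Physics}, vol.~58, 1985.

\bibitem{ong}
C.~J. Ong and E.~G. Gilbert, ``Growth distances: New measures for object separation and penetration,'' \emph{IEEE Trans. Robotics and Automation}, vol.~12, no.~6, 1996.

\bibitem{dai}
B.~Dai, R.~Khorrambakht, P.~Krishnamurthy, V.~Gon\c{c}alves, A.~Tzes, and F.~Khorrami, ``Safe navigation and obstacle avoidance using differentiable optimization based control barrier functions,'' \emph{IEEE Robotics and Automation Letters}, vol.~8, no.~9, 2023.

\bibitem{obb}
S.~Gottschalk, M.~C. Lin, and D.~Manocha, ``OBBTree: A hierarchical structure for rapid interference detection,'' in \emph{Proc. SIGGRAPH}, 1996.

\bibitem{dudley}
R.~M. Dudley, ``Metric entropy of some classes of sets with differentiable boundaries,'' \emph{J. Approximation Theory}, vol.~10, 1974.

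\bibitem{zone}
Z.~Jiang and A.~Polyanskii, ``Proof of L\'aszl\'o Fejes T\'oth's zone conjecture,'' \emph{Geometric and Functional Analysis}, vol.~27, 2017. arXiv:1703.10550.

\bibitem{kv}
A.~B. Kurzhanski and I.~V\'alyi, \emph{Ellipsoidal Calculus for Estimation and Control}. Birkh\"auser, 1997.

\end{thebibliography}

\end{document}
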